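\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bX}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The $L^q$ empirical process beyond the sub-Gaussian norm,\\ via self-normalized chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leading term in the bounds of Al-Ghattas, Chen and Sanz-Alonso and of Shang for the $L^q$ empirical process contains the $\psi_2$ norm twice, in a diameter and in a chaining functional. We replace the first by the $L^r$ radius and the second by a smaller functional of $L^s$ type, whenever $1/s+(q-1)/r<1/2$. The threshold $1/2$ is sharp, and the class need not be sub-Gaussian. For $1\le q<2$ we obtain a deviation inequality for empirical $L^q$ norms with no radius factor. This settles Shang's question whether the $L^q$ diameter can replace the $\psi_2$ diameter: it can if and only if $q<2$. For $q\ge2$ we find the optimal substitute, which contains a Poisson term. We give applications to the restricted isomorphic property of sparse matrices and to random sections of convex bodies.
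\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a probability space $(\Omega,\mathcal A,\mu)$ and an independent sample $X_1,\dots,X_N$ from $\mu$. Write $Pf=\int f\,d\mu$ and $P_Nf=N^{-1}\sum_if(X_i)$, and let $\|\cdot\|_p$ and $\|\cdot\|_{N,p}$ be the $L^p$ (quasi-)norms of $P$ and $P_N$. Throughout, $\cF$ is a countable class of measurable real functions with $0\in\cF$, and $\rad_r(\cF)=\sup_{f\in\cF}\|f\|_r$. For $1\le q<\infty$ we study
\[
Z_q(\cF)=\sup_{f\in\cF}\big|(P_N-P)|f|^q\big| .
\]

An increasing sequence $(\cQ_n)_{n\ge0}$ of partitions of a metric space $(T,d)$ is \emph{admissible} if $\cQ_0=\{T\}$ and $|\cQ_n|\le2^{2^n}$. Let $Q_n(t)$ be the cell of $\cQ_n$ containing $t$. Talagrand's functionals \cite{Tal} are
\[
\gamma_\alpha(T,d)=\inf_{(\cQ_n)}\ \sup_{t\in T}\sum_{n\ge0}2^{n/\alpha}\diam(Q_n(t),d).
\]
Let $\|f\|_{\psi_2}=\inf\{c>0:Pe^{f^2/c^2}\le2\}$, and for $u\ge1$ put $\bar\gamma_u(\cF)=\gamma_2(\cF,\psi_2)+\sqrt u\diam(\cF,\psi_2)$. The main theorem of Shang \cite[Theorem 1]{Sha} is equivalent to the statement that, with probability at least $1-e^{-u}$,
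\begin{equation}\label{eq:known}
Z_q(\cF)\le C(q)\Big(\diam(\cF,\psi_2)^{q-1}\frac{\bar\gamma_u(\cF)}{\sqrt N}+\frac{\bar\gamma_u(\cF)^q}{N^{\min\{1,q/2\}}}\Big).
\end{equation}
The case $q=2$ is due to Dirksen \cite{Dir} and Bednorz \cite{Bed}. Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} proved the case $q\ge2$; see \cite{AV} for another proof and \cite{CS} for products of several classes. Shang supplied the range $1\le q<2$. Related estimates use uniform convexity \cite{GR} or uniform-norm information on the class \cite{DKM}, or concern Lipschitz transforms of the class \cite{BM}.

The $\psi_2$ norm can be far larger than every norm that governs the variance of the process. For $q=2$, Mendelson \cite[Theorem 1.13]{Men16} replaced the diameter in \eqref{eq:known} by $\rad_r(\cF)$ for any $r>4$, and $\bar\gamma_u$ by a functional that uses finitely many moments at each level of the chain. By analogy with that result, the following question is left open in \cite[Remark 2]{Sha}.

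\begin{framed}
\centering Can the factor $\diam(\cF,\psi_2)^{q-1}$ in \eqref{eq:known} be replaced by $\diam(\cF,L^q)^{q-1}$?
\end{framed}

We answer this question, and we also reduce the chaining functional in the leading term. Fix a constant $A\ge2$. For $2\le s\le\infty$ and $k\ge2$, define the norm
\begin{equation}\label{eq:norm}
[h]_{s,k}=\sup_{2\le p\le Ak}\ \min\Big\{1,\frac{k}{Np}\Big\}^{(\frac1s-\frac1p)_+}\frac{\|h\|_p}{\sqrt p}.
\end{equation}
Thus the moments of order above $s$ are damped by a power of the sample size. Given $u\ge1$, let $\ell$ be the least positive integer with $2^\ell\ge u$, and set
\begin{equation}\label{eq:Gamma}
\Gamma_s(\cF)=\inf_{(\cQ_n)}\ \sup_{f\in\cF}\sum_{n\ge\ell}2^{n/2}\diam\big(Q_{n-1}(f),[\,\cdot\,]_{s,2^{n+2}}\big),
\end{equation}
where the infimum is over admissible sequences with $\cQ_n=\{\cF\}$ for $n<\ell$. We suppress the dependence on $N$, $u$ and $A$. For $s=\infty$ there is no damping, and $\Gamma_\infty$ is a partition version of Mendelson's functional \cite[Definition 1.7]{Men16}. We check in Section~\ref{sec:prelim} that, with an absolute constant $C$,
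\begin{equation}\label{eq:compare}
\Gamma_s(\cF)\le\Gamma_{s'}(\cF)\le C\bar\gamma_u(\cF)\qquad(2\le s\le s'\le\infty),
\end{equation}
and that, for $s<\infty$ and finite $\cF\subset L_{\psi_2}$,
\begin{equation}\label{eq:limit}
\limsup_{N\to\infty}\Gamma_s(\cF)\le C\big(\gamma_2(\cF,L^s)+\sqrt u\diam(\cF,L^s)\big).
\end{equation}
Our main result follows. Here and below, the right-hand side of a bound is assumed to be finite; no other hypothesis is placed on $\cF$.

\begin{Theorem}\label{thm:main}
Let $1\le q<\infty$, $0<r<\infty$ and $2\le s\le\infty$ satisfy
\begin{equation}\label{eq:holder}
\frac1s+\frac{q-1}{r}<\frac12 .
\end{equation}
There are constants $A$ and $C$, depending only on $q,r,s$, such that for every $\cF$, $N$ and $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:main}
Z_q(\cF)\le C\Big(\rad_r(\cF)^{q-1}\frac{\Gamma_s(\cF)}{\sqrt N}+\frac{\Gamma_\infty(\cF)^q}{N^{\min\{1,q/2\}}}\Big).
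\end{equation}
\end{Theorem}

By \eqref{eq:compare}, the diameter in \eqref{eq:known} may therefore be replaced by $\rad_r(\cF)$ for any $r>2(q-1)$. For $q=2$ this lowers Mendelson's condition $r>4$ to $r>2$, and when $r>4$ it puts $\Gamma_4$ in place of $\Gamma_\infty$ in the leading term. In the range of exponents treated by Shang, both the radius factor and $\Gamma_\infty$ can be dropped.

\begin{Theorem}[$1\le q<2$]\label{thm:small}
Let $1\le q<2$ and $A=s=2q/(2-q)$. For every $\cF$, $N$ and $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:small}
\sup_{f\in\cF}\big|\|f\|_{N,q}-\|f\|_q\big|\le\Delta:=\frac{C}{\sqrt{2-q}}\,\frac{\Gamma_s(\cF)}{\sqrt N},
\end{equation}
where $C$ is absolute. On the same event, $Z_q(\cF)\le2\rad_q(\cF)^{q-1}\Delta+2\Delta^q$.
\end{Theorem}

Condition \eqref{eq:holder} has a simple meaning. An increment of $|f|^q$ in the direction $h$ is of order $|f|^{q-1}|h|$, and \eqref{eq:holder} is the strict form of the condition under which H\"older's inequality bounds its $L^2$ norm by $\|f\|_r^{q-1}\|h\|_s$. The next proposition shows that this condition, and the dependence of $\Gamma_s$ on $N$, are needed.

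\begin{Proposition}\label{prop:sharp}
Let $q>1$ and $u=1$, and consider only finite classes of bounded functions.
\begin{enumerate}
\item Inequality \eqref{eq:main} is false if $1/s+(q-1)/r>1/2$. If $r\le2(q-1)$, it is false even with $\bar\gamma_u$ in place of both $\Gamma_s$ and $\Gamma_\infty$.
\item For $s<\infty$, inequality \eqref{eq:main} is false with $\gamma_2(\cF,L^s)$ in place of $\Gamma_s(\cF)$.
\item The order of the factor $(2-q)^{-1/2}$ in \eqref{eq:small} is optimal, even with $\bar\gamma_u$ in place of $\Gamma_s$.
\end{enumerate}
\end{Proposition}

We do not settle the case of equality in \eqref{eq:holder} with $s<\infty$, beyond what Theorem~\ref{thm:small} gives. Since $q>2(q-1)$ exactly when $q<2$, the answer to the question is yes for $q<2$ and no for $q\ge2$. In the second range we determine the best bound that the $L^q$ radius does allow.

\begin{Theorem}[$q\ge2$]\label{thm:large}
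Let $q\ge2$ and $0<\sigma\le D\le\Gamma$. Put $M=D\sqrt{\log(eD/\sigma)}$, $\theta=(\sigma/M)^q$, $\tau=\Gamma^2/(ND^2)$ and
\[
\Psi=M^q\Big(\sqrt{\theta\tau}+\frac{\tau}{\log(e+\tau/\theta)}\Big)+\frac{\Gamma^q}{N}.
\]
The following hold with constants $c,C>0$ depending only on $q$.
\begin{enumerate}
\item If $\|f\|_q\le\sigma$ and $\|f\|_{\psi_2}\le D$ for all $f\in\cF$, and $\bar\gamma_u(\cF)\le\Gamma$, then $Z_q(\cF)\le C\Psi$ with probability at least $1-e^{-u}$.
\item If $N\theta\ge1$, then on some probability space there is a finite class with the same two norm bounds and with $\bar\gamma_1(\cF)\le C\Gamma$, such that $Z_q(\cF)\ge c\Psi$ with probability at least $1/2$.
\end{enumerate}
\end{Theorem}

The three terms of $\Psi$ correspond to Gaussian, Poisson and Weibull deviations. The Poisson term is absorbed by the other two when $\sigma$ and $D$ are comparable, which is why \eqref{eq:known} does not show it. For $q=2$ the Gaussian term is $\sigma\sqrt{\log(eD/\sigma)}\,\Gamma/\sqrt N$. This logarithm was found for isotropic linear classes by Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY}.

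All the upper bounds come from Proposition~\ref{prop:contraction}. It plays the role of the contraction principle \cite[Theorem 4.12]{LT}, with the Lipschitz constant of a function $\phi$ replaced by an integral norm of $\phi'(f)$. Its proof uses one self-normalized estimate at every level of the chain, so the chain is not cut at the time $2^n\sim N$ as it is in \cite{Dir,Sha}.

\section{Applications}\label{sec:appl}

In this section $X$ is a random vector in $\bR^d$, $\bX$ is the matrix with rows $X_1,\dots,X_N$, $|\cdot|$ is the Euclidean norm, and $1\le q<2$. The constants $C$ are absolute. By continuity, index sets in $\bR^d$ need not be countable.

\subsection{Restricted Isomorphic Property}

The following hypothesis covers sub-Weibull vectors of order $q$ (take $\theta=1$) as well as sparse vectors.

\begin{Corollary}\label{cor:RIP}
Let $0<\theta\le1$, and suppose that $\|\langle X,v\rangle\|_p\le Kp^{1/q}\theta^{1/p}|v|$ for all $v\in\bR^d$ and $p\ge2$. Let $T$ be a subset of the Euclidean unit ball containing $0$. For $u\ge1$, with probability at least $1-e^{-u}$,
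\[
\sup_{v\in T}\Big|\frac{\|\bX v\|_{\ell_q}}{N^{1/q}}-\|\langle X,v\rangle\|_q\Big|
\le\frac{CK\theta^{1/q}}{\sqrt{2-q}}\Big(\frac{\gamma_2(T,|\cdot|)+\sqrt u}{\sqrt{\theta N}}+\frac{\gamma_q(T,|\cdot|)+u^{1/q}}{(\theta N)^{1/q}}\Big).
\]
\end{Corollary}

\begin{proof}
Let $1/s=1/q-1/2$, $h=\langle\cdot,v\rangle$ and $\tau=k/N$. The term of index $p$ in \eqref{eq:norm} is at most $K|v|s^{1/s}\theta^{1/s}$ if $p\le s$, and at most $K|v|p^{1/p}\tau^{1/s-1/p}\theta^{1/p}$ if $p>s$. Hence $[h]_{s,k}\le2K|v|(\theta^{1/s}+\tau^{1/s})$. Take nearly optimal sequences of partitions for $\gamma_2$ and $\gamma_q$. For $n\ge\ell$, let $\cQ_n$ be the common refinement of their partitions of index $n-1$. This gives
\[
\Gamma_s\le CK\big(\theta^{1/s}(\gamma_2(T,|\cdot|)+\sqrt u)+N^{-1/s}(\gamma_q(T,|\cdot|)+u^{1/q})\big),
\]
and Theorem~\ref{thm:small} applies.
\end{proof}

For example, let $X=(\eta_j\xi_j)_{j\le d}$. Here the $\xi_j$ are independent uniform signs, and $(\eta_j)$ is a $\{0,1\}$-valued vector, independent of the signs, with $\bE\eta_j=\theta$. Its coordinates may be dependent. For a unit vector $v$, the variable $\sum_j\eta_jv_j^2$ lies in $[0,1]$ and has mean $\theta$. Khintchine's inequalities therefore give the hypothesis with $K=1$, and also $\|\langle X,v\rangle\|_q\ge\theta^{1/q}/\sqrt2$.

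Let $T$ consist of the $m$-sparse vectors of the unit ball, and let $u=m\log(ed/m)$. For $\eps<1$, the set $T$ has an $\eps$-net of size at most $e^u(3/\eps)^m$, so the entropy bound gives $\gamma_\alpha(T,|\cdot|)\le Cu^{1/\alpha}$ for $1\le\alpha\le2$. Consequently, if $0<\delta<1$ and
\[
N\ge\frac{C\,m\log(ed/m)}{(2-q)\,\delta^2\,\theta},
\]
then, with probability at least $1-e^{-u}$, all $m$-sparse $v$ satisfy
\[
(1-\delta)\|\langle X,v\rangle\|_q\le N^{-1/q}\|\bX v\|_{\ell_q}\le(1+\delta)\|\langle X,v\rangle\|_q .
\]
The order $1/\theta$ is necessary, because the first column of $\bX$ must be nonzero. In comparison, a coordinate functional $f$ has $P|f|^q=\theta$ and $\|f\|_{\psi_2}=\log^{-1/2}(1+1/\theta)$, so \eqref{eq:known} requires $N$ of order at least $\theta^{-2}\log^{-q}(e/\theta)$.

\subsection{Matrix deviation and random sections of convex bodies}

Put $\ell_*(T)=\bE\sup_{v\in T}|\langle G,v\rangle|$, where $G$ is a standard Gaussian vector.

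\begin{Corollary}\label{cor:sections}
Suppose that $\|\langle X,v\rangle\|_{\psi_2}\le K|v|$ for all $v$, and let $T\subset\bR^d$ be bounded. For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_{v\in T}\Big|\|\bX v\|_{\ell_q}-N^{1/q}\|\langle X,v\rangle\|_q\Big|\le\frac{CKN^{1/q-1/2}}{\sqrt{2-q}}\Big(\ell_*(T)+\sqrt u\sup_{v\in T}|v|\Big).
\]
If $T$ is a symmetric convex body and $1/p+1/q=1$, then on this event $\sup_{\|\lambda\|_{\ell_p}=1}\|\bX^\top\lambda\|_{T^\circ}$ differs from $N^{1/q}\sup_{v\in T}\|\langle X,v\rangle\|_q$ by at most the same amount.
\end{Corollary}

\begin{proof}
The majorizing measure theorem \cite{Tal} gives $\gamma_2(T\cup\{0\},|\cdot|)\le C\ell_*(T)$. Combine this with \eqref{eq:compare} and Theorem~\ref{thm:small}. By duality, the supremum over $\lambda$ equals $\sup_{v\in T}\|\bX v\|_{\ell_q}$.
\end{proof}

This is an $\ell_q$ form of the matrix deviation inequality of \cite{LMPV}. Sheu and Wang \cite{SW} obtained such a form for matrices with i.i.d.\ entries. Here the rows need not be centered or isotropic, and the dependence on $K$ is linear.

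\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:small}}\label{sec:proof}

\subsection{Notation and Preliminaries}\label{sec:prelim}

Functions that agree almost everywhere are identified. Until Section~\ref{sec:combine}, $C$ denotes an absolute constant that may change from line to line. We use the standard bound $\|h\|_p\le C\sqrt p\,\|h\|_{\psi_2}$ for $p\ge1$.

The norms \eqref{eq:norm} increase with $s$ and are at most $C\|h\|_{\psi_2}$. Take a nearly optimal sequence for $\gamma_2(\cF,\psi_2)$ and replace its partitions of index $n<\ell$ by $\{\cF\}$. Since $2^\ell\le2u$, this proves \eqref{eq:compare}. Next, for $s<\infty$,
\[
[h]_{s,k}\le\|h\|_s+C(k/N)^{1/(2s)}\|h\|_{\psi_2}.
\]
This is immediate for the terms of \eqref{eq:norm} with $p\le s$ or $p\ge2s$. For $s<p<2s$, interpolation gives $(k/N)^{1/s-1/p}\|h\|_p\le\max\{\|h\|_s,(k/N)^{1/(2s)}\|h\|_{2s}\}$. For a finite class, a nearly optimal sequence for $\gamma_2(\cF,L^s)$ eventually consists of singletons, and \eqref{eq:limit} follows.

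The functional $\Gamma_s$ is monotone under inclusion. By exhaustion, it is therefore enough to prove the upper bounds for finite classes, and \emph{we assume from now on that $\cF$ is finite}. Finally, if $\chi:\bR\to\bR$ is Lipschitz and $\chi(0)=0$, then
\begin{equation}\label{eq:lip}
\Gamma_s(\{\chi(f):f\in\cF\})\le\mathrm{Lip}(\chi)\,\Gamma_s(\cF).
\end{equation}
To see this, choose one preimage of each element and transport the partitions.

\paragraph{Two tail estimates.}
The first lemma is a self-normalized inequality in which the factor $\beta$ is absent from the empirical normalization and is paid for under $P$ only. The integration over $\lambda$ in its proof is the method of mixtures of de la Pe\~na, Klass and Lai \cite{dlP}. Trading empirical against predictable quadratic variation, with constant weights, appears in \cite{BT}.

\begin{Lemma}\label{lem:self}
Let $V,\beta\ge0$ and $Y$ be functions with $|Y|\le V\beta$ and $P(V^2e^{\beta^2})\le v^2$, where $v\ge0$ is a number. For $x>0$, with probability at least $1-2e^{-x}$,
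\[
|(P_N-P)Y|\le4\sqrt{x/N}\,\big(\|V\|_{N,2}+v\big).
\]
\end{Lemma}

\begin{proof}
Assume $v>0$. For numbers $a,b\ge0$ and $|y|\le ab$ we have
\begin{equation}\label{eq:elem}
e^{y-a^2}\le1+y+a^2e^{b^2}.
\end{equation}
Indeed, if $y\le1$, then $e^y\le1+y+y^2$ and $y^2\le a^2e^{b^2}$. If $y>1$, then $y-a^2\le b^2/4$ and $1\le a^2b^2$, so $e^{y-a^2}\le a^2b^2e^{b^2/4}\le a^2e^{b^2}$.

By \eqref{eq:elem}, $Pe^{\lambda Y-\lambda^2V^2}\le\exp(\lambda PY+\lambda^2v^2)$ for all real $\lambda$. Put $S=N(P_N-P)Y$ and $U=N(P_NV^2+2v^2)$. Independence gives $\bE e^{\lambda S-\lambda^2U}\le e^{-N\lambda^2v^2}$. Integrating over $\lambda\in\bR$, we get
\[
\bE\big[U^{-1/2}e^{S^2/(4U)}\big]\le(Nv^2)^{-1/2}.
\]
Since $\bE U\le3Nv^2$, the Cauchy--Schwarz inequality yields $\bE e^{S^2/(8U)}\le(Nv^2)^{-1/4}(\bE U^{1/2})^{1/2}\le2$. So $S^2\le8xU$ with probability at least $1-2e^{-x}$.
\end{proof}

The second lemma uses the product argument of Lata{\l}a \cite{Lat}.

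\begin{Lemma}\label{lem:sum}
Let $k\ge2$ be an integer and $\tau=k/N$. Suppose that $y\ge0$ and $Py^j\le\tau j!$ for $j=1,\dots,k$. Then $\bP(P_Ny>2e^2t\tau)\le t^{-2}e^{-k}$ for every $t\ge1$.
\end{Lemma}

\begin{proof}
The binomial formula gives $P(1+y/(2k))^k\le1+\tau\sum_{j\ge1}2^{-j}=1+\tau$. Hence
\[
\bE\Big(\sum_i\frac{y(X_i)}{2k}\Big)^k\le\bE\prod_i\Big(1+\frac{y(X_i)}{2k}\Big)^k\le(1+\tau)^N\le e^k .
\]
By Markov's inequality, the probability in question is at most $e^k(e^2t)^{-k}$.
\end{proof}

\subsection{Generic Chaining}

We treat two settings together. Each specifies a constant $c_*$ and a random norm $\cN$.
\begin{itemize}
\item[(I)] $2\le s<\infty$, $A\ge s$ and $1/a=1/2-1/s$. Here $c_*=\sqrt s$ and $\cN(w)=\|w\|_{N,a}+\|w\|_a$.
\item[(II)] $s=\infty$, $0<\eps\le1$ and $A\ge3/\eps$. Here $c_*=\eps^{-1/2}$ and $\cN(w)=\|w\|_{N,2}+\|w\|_{2+\eps}$.
\end{itemize}
Setting (I) involves the smaller chaining functional, and setting (II) the smaller empirical norm.

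\subsubsection{Stochastic Argument}

We first estimate one link. Separating its large and small values and applying H\"older's inequality to each part follows \cite[Section 2]{Men16}.

\begin{Lemma}\label{lem:link}
In either setting, let $k\ge2$ be an integer and let $t\ge1$. Suppose that $|Y|\le w|h|$, where $w\ge0$ and $\cN(w)$ and $[h]_{s,k}$ are finite. With probability at least $1-4t^{-2}e^{-k}$,
\[
|(P_N-P)Y|\le Ct\,c_*\sqrt{k/N}\,[h]_{s,k}\,\cN(w).
\]
\end{Lemma}

\begin{proof}
Put $\tau=k/N$ and $\delta=[h]_{s,k}$, and assume $\delta>0$. For a level $B$ chosen below, let $E=\{|h|>B\}$. Write $h'=h\one_{E^c}$ and $h''=h\one_E$, and define $Y'$ and $Y''$ in the same way. We will use Lemma~\ref{lem:self} with $x=tk$, noting that $e^{-tk}\le t^{-2}e^{-k}$.

\emph{Setting (I).} Define
\[
\frac1\nu=\frac12+\frac1s=1-\frac1a,\qquad b=\delta\tau^{-1/s},\qquad p_0=\max\{s,\tau\},\qquad B=ebp_0^{1/\nu}.
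\]
For $p_0\le p\le Ak$, definition \eqref{eq:norm} gives $\|h\|_p\le bp^{1/\nu}\tau^{1/p}$. In terms of $z=(|h|/(eb))^\nu$, this reads
\[
Pz^{p/\nu}\le\tau p^{p/\nu}e^{-p}.
\]
Let $y=z\one_{\{z>p_0\}}=(|h''|/(eb))^\nu$. For $1\le j\le k$ take $p=\max\{p_0,\nu j\}$, which is at most $Ak$. For either value of the maximum we have $y^j\le p^{j-p/\nu}z^{p/\nu}$. Hence $Py^j\le\tau p^je^{-p}\le\tau j!$. By Lemma~\ref{lem:sum} and the identity $b\tau^{1/\nu}=\delta\sqrt\tau$,
\[
\|h''\|_{N,\nu}+\|h''\|_\nu\le Ct\delta\sqrt\tau
\]
outside an event of probability $t^{-2}e^{-k}$. H\"older's inequality then gives $|(P_N-P)Y''|\le Ct\delta\sqrt\tau\,\cN(w)$.

We turn to $Y'$, using $s^{1/\nu}\le2\sqrt s$. If $\tau\ge1$, then $p_0\le s\tau$ and $B\le C\delta\sqrt{s\tau}$, so the trivial bound $|(P_N-P)Y'|\le B\,\cN(w)$ suffices. If $\tau<1$, then $p_0=s$ and
\[
\delta\sqrt s\,\tau^{-1/s}\le B\le C\delta\sqrt s\,\tau^{-1/s}.
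\]
Since $\|h\|_s\le\delta\sqrt s$, the function $(|h'|/B)^s$ takes values in $[0,1]$ and has mean at most $\tau$. By Lemma~\ref{lem:sum}, $\|h'\|_{N,s}\le C\delta\sqrt{st}$ outside an event of probability $t^{-2}e^{-k}$. Now apply Lemma~\ref{lem:self} with $V=|Y'|$ and $\beta=1$, and then H\"older's inequality with $1/a+1/s=1/2$. Outside a further event of probability $2t^{-2}e^{-k}$,
\[
|(P_N-P)Y'|\le C\sqrt{t\tau}\,\big(\|Y'\|_{N,2}+\|Y'\|_2\big)\le Ct\delta\sqrt{s\tau}\,\cN(w).
\]

\emph{Setting (II).} Put $\kappa=\eps/(2+\eps)\ge\eps/3$, $K=k/\kappa\le Ak$ and $B=e\delta\sqrt K$. Markov's inequality gives $P(E)\le e^{-K}$. We have $1/(2+\eps)+\kappa/2=1/2$ and $2/\kappa\le K$, so
\[
\|Y''\|_2\le\|w\|_{2+\eps}\|h''\|_{2/\kappa}\le\|w\|_{2+\eps}\|h\|_KP(E)^{\kappa/2-1/K}\le e^{1-k/2}\delta\sqrt K\,\|w\|_{2+\eps}.
\]
By Chebyshev's inequality, $|(P_N-P)Y''|\le et\delta\sqrt{K/N}\,\|w\|_{2+\eps}$ outside an event of probability $t^{-2}e^{-k}$.

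For every $p\ge2$ we have $\|h'\|_p\le e\delta\sqrt p$. This follows from \eqref{eq:norm} if $p\le K$, and from $|h'|\le B$ otherwise. Therefore
\[
P\exp\big(|h'|^2/(9\delta)^2\big)\le\sum_{j\ge0}(2e^3/81)^j\le2 .
\]
Let $V=9\delta w/\sqrt\kappa$ and $\beta=\sqrt\kappa\,|h'|/(9\delta)$, so that $|Y'|\le V\beta$. H\"older's inequality with the conjugate exponents $(2+\eps)/2$ and $1/\kappa$ gives $P(V^2e^{\beta^2})\le2\|V\|_{2+\eps}^2$. Lemma~\ref{lem:self} now yields the required bound for $Y'$.
\end{proof}

\begin{Proposition}\label{prop:contraction}
Work in either setting. Let $\phi:\bR\to\bR$ and $W:\bR\to[0,\infty)$ be Borel functions with
\[
|\phi(x)-\phi(y)|\le|x-y|\,\big(W(x)+W(y)\big)\qquad(x,y\in\bR).
\]
Let $\sigma:\cF\to[0,\infty)$ be any function with $\sigma(0)=0$. For $u,t\ge1$, with probability at least $1-t^{-2}e^{-u}$, every $f\in\cF$ satisfies
\[
|(P_N-P)\phi(f)|\le Ct\,c_*\frac{\Gamma_s(\cF)}{\sqrt N}\ \max_{g\in\cF:\ \sigma(g)\le\sigma(f)}\cN\big(W(g)\big).
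\]
\end{Proposition}

\begin{proof}
Take partitions that attain \eqref{eq:Gamma} up to a factor $2$. The class is finite and $[h]_{s,k}\ge\|h\|_2/\sqrt2$, so the cells are singletons for large $n$. In each cell choose a representative that minimizes $\sigma$, and choose $0$ for the cell $\cF$. Let $\pi_nf$ be the representative of $Q_n(f)$. Then $\sigma(\pi_nf)\le\sigma(f)$, $\pi_{\ell-1}f=0$, and $\pi_nf=f$ for large $n$.

Both $\pi_nf$ and $\pi_{n-1}f$ lie in $Q_{n-1}(f)$. This pair is determined by $Q_n(f)$, so it takes at most $2^{2^n}$ values. For each $n\ge\ell$ and each pair, apply Lemma~\ref{lem:link} with $k=2^{n+2}$ and
\[
Y=\phi(\pi_nf)-\phi(\pi_{n-1}f),\qquad h=\pi_nf-\pi_{n-1}f,\qquad w=W(\pi_nf)+W(\pi_{n-1}f).
\]
Since $2^\ell\ge u$, the total probability of failure is at most
\[
4t^{-2}\sum_{n\ge\ell}2^{2^n}e^{-4\cdot2^n}\le4t^{-2}e^{-u}\sum_{n\ge1}(2e^{-3})^{2^n}\le t^{-2}e^{-u}.
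\]
On the complementary event, sum the estimates over $n\ge\ell$ and use $(P_N-P)\phi(0)=0$.
\end{proof}

\subsubsection{Deterministic Argument}

For $q\le2$, the empirical norm in Proposition~\ref{prop:contraction} can be absorbed, as in \cite{Dir,Sha}. Our choice of representatives lets us do this for each $f$ separately.

\begin{Lemma}\label{lem:absorb}
Let $q\ge1$ and $\rho\ge0$, and suppose that $\sigma(f)\ge\|f\|_q$ on $\cF$. Define
\[
R(f)=\max_{g:\ \sigma(g)\le\sigma(f)}\max\{\|g\|_{N,q},\sigma(g)\}.
\]
If $|(P_N-P)|f|^q|\le\rho R(f)^{q-1}$ for all $f\in\cF$, then $R(f)\le\sigma(f)+\rho$ for all $f\in\cF$.
\end{Lemma}

\begin{proof}
If $\sigma(g)\le\sigma(f)$, then $R(g)\le R(f)$, so $P_N|g|^q\le\sigma(f)^q+\rho R(f)^{q-1}$. Since $\sigma(f)\le R(f)$, it follows that $R(f)^q\le(\sigma(f)+\rho)R(f)^{q-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Use setting (I), where now $a=q/(q-1)$. Take $t=1$, $\phi(x)=|x|^q$, $\sigma(f)=\|f\|_q$ and $W(x)=q|x|^{q-1}$, with $W\equiv1$ if $q=1$. Then $\cN(W(g))=q(\|g\|_{N,q}^{q-1}+\|g\|_q^{q-1})$. By Proposition~\ref{prop:contraction}, with probability at least $1-e^{-u}$ the hypothesis of Lemma~\ref{lem:absorb} holds with $\rho=C\sqrt s\,\Gamma_s(\cF)/\sqrt N$.

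On this event, the numbers $x=\|f\|_{N,q}$ and $y=\|f\|_q$ satisfy $x\le y+\rho$ and $|x^q-y^q|\le\rho(y+\rho)^{q-1}$. If $y>\max\{x,\rho\}$, then
\[
(y-x)y^{q-1}\le y^q-x^q\le2\rho y^{q-1}.
\]
So $|x-y|\le2\rho$ in all cases, which proves \eqref{eq:small}. The last assertion follows from $|x^q-y^q|\le q\Delta(y+\Delta)^{q-1}$.
\end{proof}

Now use setting (II) with $\phi(x)=x^2$, $W(x)=|x|$ and $\sigma(f)=\|f\|_{2+\eps}$. Proposition~\ref{prop:contraction} and Lemma~\ref{lem:absorb} with $q=2$ give the following.

\begin{Lemma}\label{lem:quad}
Let $0<\eps\le1$, $A\ge3/\eps$ and $u,t\ge1$. Put $\rho_*=Ct\,\Gamma_\infty(\cF)/\sqrt{\eps N}$. With probability at least $1-t^{-2}e^{-u}$, every $f\in\cF$ satisfies
\[
\|f\|_{N,2}\le\|f\|_{2+\eps}+\rho_*\qquad\text{and}\qquad|(P_N-P)f^2|\le\rho_*\big(\|f\|_{2+\eps}+\rho_*\big).
\]
\end{Lemma}

\subsubsection{Combining the two settings}\label{sec:combine}

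We apply setting (I) to the moderate values of $f$ and setting (II) to its large values. Truncating $|x|^q$ at a level that depends on the complexity of the class is a classical device; see for instance \cite{Men08}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\lesssim$ hides constants depending only on $q,r,s$. For $q=1$ the result follows from Theorem~\ref{thm:small} and \eqref{eq:compare}, so let $q>1$.

\emph{Reductions.} By \eqref{eq:compare}, we may decrease $s$ as long as \eqref{eq:holder} remains true. We may thus assume that $s<\infty$ and that
\[
m:=a(q-1)\ne2,\qquad\text{where }1/a=1/2-1/s .
\]
Then $2(q-1)<m<r$. Choose $\eps\in(0,1]$ with $r':=2r/(2+\eps)>m$, and let $A=\max\{s,3/\eps\}$.

Write $\Gamma=\Gamma_\infty(\cF)$ and $\rho=\Gamma/\sqrt N$, and assume $\cF\ne\{0\}$. By homogeneity, we may suppose that $\max\{\rad_r(\cF),\rho\}=1$. It is enough to prove that
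\begin{equation}\label{eq:goal}
Z_q(\cF)\lesssim\frac{\Gamma_s(\cF)}{\sqrt N}+\frac{\Gamma^q}{N^{\min\{1,q/2\}}}.
\end{equation}
Indeed, this is \eqref{eq:main} if $\rad_r(\cF)=1$. If $\rho=1$, the first term is at most $1$ and the second is at least $1$.

Below we discard at most one event of probability $t^{-2}e^{-u}$ for each integer $t\ge4$, and at most three such events with $t=3$. Their total probability is less than $e^{-u}$. Proposition~\ref{prop:contraction} is always used with $\sigma\equiv0$ and $t=3$.

\emph{Empirical tails.} For $j\ge0$ let $\chi_j(x)=\min\{(|x|-2^j)_+,2^j\}$. This function is $1$-Lipschitz, and Markov's inequality gives $\|\chi_j(f)\|_{2+\eps}^2\le4^j2^{-jr'}$. By Lemma~\ref{lem:quad} and \eqref{eq:lip}, with probability at least $1-t^{-2}e^{-u}$,
\begin{equation}\label{eq:level}
\max_{f\in\cF}P_N(|f|>2^{j+1})\lesssim2^{-jr'}+t^2\rho^24^{-j}.
\end{equation}
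Also, for $J\in\{0,1,\dots,\infty\}$,
\begin{equation}\label{eq:layer}
P_N\min\{|f|,2^{J+1}\}^m\le2^m+\sum_{0\le j<J}2^{(j+2)m}P_N(|f|>2^{j+1}).
\end{equation}

\emph{The case $m<2$.} Use \eqref{eq:level} with $t=j+4$, and \eqref{eq:layer} with $J=\infty$. Since $\rho\le1$ and $m<\min\{2,r'\}$, we obtain
\begin{equation}\label{eq:full}
\max_{f\in\cF}\|f\|_{N,m}\lesssim1 .
\end{equation}
Take $\phi(x)=|x|^q$ and $W(x)=q|x|^{q-1}$ in setting (I). Then $\cN(W(f))=q(\|f\|_{N,m}^{q-1}+\|f\|_m^{q-1})\lesssim1$, and Proposition~\ref{prop:contraction} gives \eqref{eq:goal}.

\emph{The case $m>2$.} Let $J\ge0$ be the least integer for which $M=2^J$ satisfies $\rho^2M^{m-2}\ge1$. Then $\rho^2M^{m-2}\le2^{m-2}$. Use \eqref{eq:level} for $j<J$ with $t=J-j+3$. By \eqref{eq:layer}, every $f\in\cF$ satisfies
\begin{equation}\label{eq:bulk}
P_N\min\{|f|,2M\}^m\lesssim1+\rho^2M^{m-2}\sum_{i\ge1}(i+3)^22^{-i(m-2)}\lesssim1 .
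\end{equation}
For $0<p\le r$ we have $P(|f|^p\one_{\{|f|>M\}})\le M^{p-r}$. Both $2+\eps$ and $(2+\eps)(q-1)$ are smaller than $(2+\eps)m/2<r$. Since $M^{2-r'}\le M^{2-m}\le\rho^2$, it follows that
\begin{equation}\label{eq:pop}
\big\|f\one_{\{|f|>M\}}\big\|_{2+\eps}\le\rho,\qquad\big\||f|^{q-1}\one_{\{|f|>M\}}\big\|_{2+\eps}\le M^{q-2}\rho .
\end{equation}
Let $\chi(x)=(|x|-M)_+$. Lemma~\ref{lem:quad} with $t=3$, together with \eqref{eq:lip} and \eqref{eq:pop}, gives $\|\chi(f)\|_{N,2}\lesssim\rho$ for all $f\in\cF$. By comparison of norms on $\bR^N$,
\begin{equation}\label{eq:top}
\|\chi(f)\|_{N,p}\lesssim\Gamma N^{-\min\{1/2,1/p\}}\qquad(p>0).
\end{equation}

Suppose first that $M>\Gamma$. Then $\Gamma^m/N=\rho^2\Gamma^{m-2}\le\rho^2M^{m-2}\lesssim1$. So \eqref{eq:bulk} and \eqref{eq:top} with $p=m$ give \eqref{eq:full}, and we conclude as in the case $m<2$.

Suppose now that $M\le\Gamma$. Write $|x|^q=\phi_1(x)+\phi_2(x)$ with $\phi_1(x)=\min\{|x|,2M\}^q$. For $\phi_1$, use setting (I) with $W_1(x)=q\min\{|x|,2M\}^{q-1}$. By \eqref{eq:bulk},
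\[
\max_{f\in\cF}|(P_N-P)\phi_1(f)|\lesssim\Gamma_s(\cF)/\sqrt N .
\]
For $\phi_2$, use setting (II) with $W_2(x)=q|x|^{q-1}\one_{\{|x|>2M\}}\lesssim\chi(x)^{q-1}$. Put $H=\Gamma^{q-1}N^{-\min\{q-1,1\}/2}$. By \eqref{eq:top} with $p=2(q-1)$, we have $\|W_2(f)\|_{N,2}\lesssim H$. By \eqref{eq:pop}, $\|W_2(f)\|_{2+\eps}\le qM^{q-2}\rho\le qH$. The last inequality follows from $M\ge1\ge\rho$ when $q\le2$, and from $M\le\Gamma$ when $q>2$. Hence
\[
\max_{f\in\cF}|(P_N-P)\phi_2(f)|\lesssim\rho H=\frac{\Gamma^q}{N^{\min\{1,q/2\}}},
\]
and \eqref{eq:goal} follows.
\end{proof}

\section{Proofs of Proposition~\ref{prop:sharp} and Theorem~\ref{thm:large}}\label{sec:optimal}

We use two elementary facts. If $P(E)=\theta$, then $\|\one_E\|_{\psi_2}=\log^{-1/2}(1+1/\theta)$. A metric space with $n\ge2$ points and diameter $\delta$ has $\gamma_2\le C\delta\sqrt{\log n}$.

\subsection{Proof of Proposition~\ref{prop:sharp}}

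\emph{Item 1.} Let $\cF=\{0,\one_E\}$ with $P(E)=\theta\le1/2$. By the central limit theorem, $\sqrt N Z_q(\cF)\ge\sqrt\theta/4$ with probability greater than $1/2$ for large $N$. The second term of \eqref{eq:main} is $o(N^{-1/2})$ because $q>1$. For $s<\infty$, inequalities \eqref{eq:main} and \eqref{eq:limit} would give $\sqrt\theta\le C\theta^{1/s+(q-1)/r}$. The version with $\bar\gamma_u$, which \eqref{eq:main} implies for every $s\le\infty$, would give $\sqrt\theta\le C\theta^{(q-1)/r}\log^{-1/2}(1/\theta)$. In the stated ranges, these inequalities fail as $\theta\to0$.

\emph{Item 2.} Fix $\lambda\ge1$, and let $N\ge\lambda^2$ and $\delta=\lambda/\sqrt N$. Choose $\theta\le1/2$ so small that $\theta^{1/s}\sqrt{N\log(1/\theta)}\le1$. Take $\lceil\theta^{-N}\rceil$ independent events $E_j$ of probability $\theta$, and let $\cF=\{0\}\cup\{1+\delta\one_{E_j}\}_j$. Then
\[
\rad_r(\cF)\le2,\qquad\gamma_2(\cF,L^s)\le C,\qquad\bar\gamma_1(\cF)\le C\lambda .
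\]
With probability at least $1-1/e$, some $E_j$ contains the whole sample, and then $Z_q(\cF)\ge\delta/2$. The proposed inequality would give $\lambda\le C+C\lambda^qN^{1/2-\min\{1,q/2\}}$. Letting $N\to\infty$ and then $\lambda\to\infty$ gives a contradiction.

\emph{Item 3.} Let $s=2q/(2-q)$ and $f=\one_E$ with $P(E)=\theta=e^{-s}$. By the delta method, $\sqrt N(\|f\|_{N,q}-\|f\|_q)$ converges in law to a centered Gaussian variable with standard deviation $q^{-1}\theta^{1/s}\sqrt{1-\theta}\ge1/(4e)$. On the other hand, $\bar\gamma_1(\{0,f\})\le C/\sqrt s\le C\sqrt{2-q}$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

Constants now depend only on $q$. Normalize $D=1$, and put $L=\log(e/\sigma)=M^2$ and $L'=\log(e/\theta)$. Since $L'=1+q\log(1/\sigma)+(q/2)\log L$, we have $L\le L'\lesssim L$.

\paragraph{Upper bound.}
If $\tau\ge1$, then Theorem~\ref{thm:main} with $r=2q$ and $s=\infty$ gives $Z_q(\cF)\lesssim\sqrt\tau+\Gamma^q/N\lesssim\Gamma^q/N$. So let $\tau<1$. We make two estimates, each with $u+1$ in place of $u$, so that both hold with probability at least $1-e^{-u}$.

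Fix Lipschitz functions $\beta_1,\beta_2:[0,\infty)\to[0,1]$ such that $\beta_1^q+\beta_2^q=1$, $\beta_2=0$ on $[0,1]$, and $\beta_1=0$ on $[2,\infty)$. They are obtained by running along a quarter of the unit circle of $\ell_q^2$ at constant speed. Put $H=2qM$ and $\chi_i(x)=|x|\beta_i(|x|/H)$. Then $\mathrm{Lip}(\chi_i)\lesssim1$ and $|x|^q=\chi_1(x)^q+\chi_2(x)^q$.

First,
\[
\|\chi_2(f)\|_{2q}\le\|f\|_{4q}P(|f|>H)^{1/(4q)}\lesssim e^{-H^2/(4q)}\le\sigma^q\le M^q\sqrt\theta .
\]
As $\sigma\le1$ and $q-1\ge1$, Theorem~\ref{thm:main} and \eqref{eq:lip} give
\[
\max_{f\in\cF}|(P_N-P)\chi_2(f)^q|\lesssim M^q\sqrt{\theta\tau}+\Gamma^q/N .
\]

Second, let $g=(\chi_1(f)/(2H))^{q/2}$. Then $0\le g\le1$ and $Pg^2\le\theta$, and $g$ is the image of $f$ under a $(C/H)$-Lipschitz map. Put $\lambda=\log(e+\tau/\theta)\le2L'$ and $\eps=\lambda/(2L')$. Then
\[
\|g\|_{2+\eps}\le\theta^{1/2-\eps/4}\le\sqrt\theta\,e^{\lambda/8}.
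\]
Apply Lemma~\ref{lem:quad} with $t=1$ to the class of these functions $g$. By \eqref{eq:lip}, $\rho_*^2\lesssim\tau/(\eps H^2)\lesssim\tau/\lambda$. Therefore
\[
\max_g|(P_N-P)g^2|\lesssim\sqrt{\theta\tau}\,(e+\tau/\theta)^{1/8}+\tau/\lambda\lesssim\sqrt{\theta\tau}+\tau/\lambda .
\]
The last step is clear if $\tau\le\theta$. Otherwise it follows from $x^{-1/2}(e+x)^{1/8}\lesssim1/\log(e+x)$ for $x=\tau/\theta>1$. Multiplying by $(2H)^q$ and adding the first estimate proves item 1.

\paragraph{Lower bound.}
It is enough to give one class for each of the two summands of $\Psi$.

Let $g_j$, $j\le\lceil e^{\Gamma^2/\eta^2}\rceil$, be independent standard Gaussian variables, and let $\cF=\{0\}\cup\{\eta g_j\}_j$. For small $\eta>0$, the norm bounds hold and $\bar\gamma_1(\cF)\lesssim\Gamma$. Moreover,
\[
Z_q(\cF)\ge N^{-1}\max_j|\eta g_j(X_1)|^q-\eta^qP|g_1|^q ,
\]
and the right-hand side tends in probability to $(\sqrt2\,\Gamma)^q/N$ as $\eta\to0$. This accounts for the term $\Gamma^q/N$.

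If $\tau\ge1$, nothing more is needed. Indeed, $M^q\sqrt\theta=(\sigma\sqrt L)^{q/2}\lesssim1$, $\log(e+\tau/\theta)\ge L'/2$, and $L\le L'\le\log(eN)\le\Gamma^2$. So $\Psi\lesssim L^{q/2-1}\tau+\Gamma^q/N\lesssim\Gamma^q/N$.

Let $\tau<1$. Put $k=\lceil\Gamma^2\rceil\le N$ and $x=k/(N\theta)\le k$. We claim that a binomial variable $S$ with parameters $N$ and $\theta/e$ satisfies
\begin{equation}\label{eq:binom}
\bP\Big(S-\bE S\ge c\Big(\sqrt{kN\theta}+\frac{k}{\log(e+x)}\Big)\Big)\ge e^{-Ck}.
\end{equation}

If $x\le e$, divide the trials into $k$ blocks, each of size at least $N/(2k)$. The centered sum $U$ over a block has variance $v\gtrsim N\theta/k\gtrsim1$, and $\bE U^4\le3v^2+v\lesssim v^2$. Hence $\bE U_+=\bE|U|/2\gtrsim\sqrt v$, and the Paley--Zygmund inequality gives $\bP(U\ge c\sqrt v)\ge c$. With probability at least $c^k$ this happens in every block. In that case $S-\bE S\gtrsim\sqrt{kN\theta}\gtrsim k$.

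If $x>e$, let $j=\lceil k/\log x\rceil$. Then $eN\theta\le j\le k$ and $j\log x\le2k$. Divide the trials into $j$ blocks, each of size at least $N/(2j)$. A block contains a success with probability at least $1-e^{-1/(2ex)}\ge c/x$. Hence $\bP(S\ge j)\ge(c/x)^j\ge e^{-Ck}$. On this event $S-\bE S\ge j/2$, while $\sqrt{kN\theta}=k/\sqrt x\lesssim j$. This proves \eqref{eq:binom}.

Finally, take $\lceil e^{Ck}\rceil$ independent events $E_i$ of probability $\theta/e$, with $C$ as in \eqref{eq:binom}, and let $\cF=\{0\}\cup\{M\one_{E_i}\}_i$. Its elements have $L^q$ norm at most $\sigma$ and $\psi_2$ norm at most $\sqrt{L/L'}\le1$. Also $\bar\gamma_1(\cF)\lesssim\sqrt k\lesssim\Gamma$. The counts $NP_N(E_i)$ are independent copies of $S$. So, with probability at least $1-1/e$, one of them realizes the event in \eqref{eq:binom}. Since $N\tau\le k\le2N\tau$, we then have
\[
Z_q(\cF)\gtrsim M^q\Big(\sqrt{\theta\tau}+\frac{\tau}{\log(e+\tau/\theta)}\Big).
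\]
This proves item 2. \qed

\begin{thebibliography}{JLPY22}

\bibitem[AV25]{AV} P.~Abdalla and R.~Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. Preprint, 2025.

\bibitem[ACS25]{ACS} O.~Al-Ghattas, J.~Chen and D.~Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

\bibitem[BM26]{BM} D.~Bartl and S.~Mendelson. On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.

\bibitem[Bed14]{Bed} W.~Bednorz. Concentration via chaining method and its applications. arXiv:1405.0676, 2014.

\bibitem[BT19]{BT} B.~Bercu and T.~Touati. New insights on concentration inequalities for self-normalized martingales. \emph{Electron. Commun. Probab.} 24, 2019.

\bibitem[CS25]{CS} J.~Chen and D.~Sanz-Alonso. Sharp concentration of simple random tensors II: asymmetry. arXiv:2505.24144, 2025.

\bibitem[DKM26]{DKM} F.~Dai, E.~Kosov and N.~Murasko. Empirical approximation of $L_p$ norms. arXiv:2606.00347, 2026.

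\bibitem[dKL04]{dlP} V.~H. de la Pe\~na, M.~J. Klass and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 2004.

\bibitem[Dir15]{Dir} S.~Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, 2015.

\bibitem[GR07]{GR} O.~Gu\'edon and M.~Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Adv. Math.} 208, 2007.

\bibitem[JLPY22]{JLPY} H.~Jeong, X.~Li, Y.~Plan and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. \emph{Comm. Pure Appl. Math.} 75, 2022.

\bibitem[Lat97]{Lat} R.~Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann. Probab.} 25, 1997.

\bibitem[LT91]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[LMPV17]{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.

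\bibitem[Men08]{Men08} S.~Mendelson. On weakly bounded empirical processes. \emph{Math. Ann.} 340, 2008.

\bibitem[Men16]{Men16} S.~Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126, 2016.

\bibitem[Sha25]{Sha} Z.~Shang. Upper bounds for the $L^q$ empirical process via generic chaining. arXiv:2511.06338, 2025.

\bibitem[SW23]{SW} Y.-C. Sheu and T.-C. Wang. Matrix deviation inequality for $\ell_p$-norm. \emph{Random Matrices Theory Appl.} 12, 2023.

\bibitem[Tal21]{Tal} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}, second edition. Springer, 2021.

\end{thebibliography}
\end{document}
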